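# On the Exchange Rate between Repeated and Nonrepeated Topics in In-context Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

A pretrained distribution can support in-context generation (ICG) on a topic by repeating that topic throughout some documents. We determine how much more can be gained from documents whose topics change. Our setting has finitely many possible paragraphs, time-homogeneous Markov outlines and exact Bayesian prediction. Error is KL divergence averaged over a long i.i.d. prompt.

Suppose that a distribution of rank $r$, such as one with $r$ hidden states, has error at most $\epsilon$ on a finite topic family $B$. For all $a,b>1$ with $1/a+1/b=1$, we prove that repeating $O_a(r^a\log(2r)\log(2|B|))$ mixtures of its topics gives error at most $b\epsilon$. No pair with $1/a+1/b>1$ has this property. Indeed, in one family, $|B|^{0.99}$ nonrepeated topics remove 98% of the zero-shot error on every topic. Any equally many repeated topics remove less than 1% of it on 99% of the topics.

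For compositional topics of growing arity, we compare equal exponential budgets. If the best outlines leave a fraction $u$ of the average zero-shot error, the best repetition leaves at most $u(1+\log(1/u))$. This bound is sharp for every $u\in(0,1)$.

## 1 Introduction

Given several examples of one kind, a language model can often write another. Anonymous (n.d.) call this in-context generation and explain it with a latent variable model. A document follows a Markov *outline* of topics, and each topic produces one paragraph. In the *repetition mode* the outline is constant, while in *continuous modes* it moves. Their Theorem 1 shows that Bayesian prediction converges to the prompt's topic whenever that topic is repeated in pretraining. Nonrepeated and unseen topics are left without a theoretical guarantee.

For the repetition mode alone, the outcome on those topics is classical: the posterior settles on the repeated topics closest in KL divergence (Berk, 1966). Continuous modes behave differently. They can explain a prompt from one unseen topic by a sequence of seen topics, each fitting a single paragraph, and their transitions can carry information along that sequence. How far can they extend the guarantee beyond what repetition provides?

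We answer this question for long-prompt KL error, under the assumptions of Section 2:

1. **A limit for every outline.** If a distribution of rank $r$ attains error $\epsilon$ on a finite family, then $r^a$ repeated topics, up to logarithmic factors, attain error $b\epsilon$ whenever $1/a+1/b=1$ (Theorem 1). The repeated topics are mixtures of the original ones.

2. **An outline that reaches the limit.** On polynomial topics, $|B|^\kappa$ nonrepeated topics remove nearly a fraction $\kappa$ of the zero-shot error. Repetition removes almost nothing on most topics, even with $|B|^{1-\delta}$ repeated topics. The exponents above are therefore optimal (Theorem 3 and Corollary 1).

3. **A smaller sharp gap under compositionality.** For products of many subtopics, the same exponential budget suffices for repetition if we accept a factor $1+\log(1/u)$ in the relative error $u$. This factor is optimal (Theorems 2 and 4).

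Bayesian accounts of in-context learning usually require the target to have positive pretraining probability (Xie et al., 2022; Wies et al., 2023). Raventós et al. (2023) and Cagnetta and Christensen (2026) study finite mixtures on unseen tasks, which is the repetition-only case here. Tong et al. (2026) reach unsupported tasks through a supplied decomposition into supported ones. We optimize over all Markov outlines and leave the prompt unchanged.

The closest information bound is that of Sharan et al. (2018). They use the fact that an $r$-state hidden Markov model passes at most $\log r$ nats from past to future, on data from the model itself. We need a version for data from outside the model and for random stopping times. Bounds for finite-state predictors (Meron and Feder, 2004) do not apply directly, because a posterior over $r$ states can take infinitely many values. Yang and Barron (1999) turn KL covers into sequential predictors, and our first theorem goes in the reverse direction. To our knowledge, neither sharp comparison above was previously known.

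## 2 Settings

### 2.1 Pretrained Distribution

Following Anonymous (n.d.), a document has a mode $\alpha\in A$, an outline $\beta_{1:N}$ and paragraphs $x_{1:N}$, with

$$p(\alpha,\beta_{1:N},x_{1:N})=p(\alpha)\,p(\beta_{1:N}|\alpha)\prod_{t=1}^N p(x_t|\beta_t).\tag{1}$$

We identify a topic with its paragraph distribution. We write $P_\beta$ for the law of an i.i.d. prompt from $\beta$. Logarithms are natural.

#### 2.1.1 Assumptions

The following assumptions hold throughout.

**Assumption 1.** *Paragraphs belong to a finite set $\mathcal X$, and every topic gives every paragraph positive probability.*

**Assumption 2.** *There are finitely many modes. Each is a time-homogeneous Markov chain on finitely many topics and can be run for any length.*

The *rank* of $p$ is the dimension of the span of the functions $w\mapsto p(w|h)$. Here $h$ and $w$ range over finite paragraph sequences, including the empty one, and $p(w|h)$ is the probability that $w$ comes next after $h$.

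Each such function is a mixture of the document laws started from the reachable (mode, topic) pairs. The rank is therefore at most the number of these pairs. A mode that draws its topics i.i.d. contributes at most one to the rank.

#### 2.1.2 Topic Types

A topic is *seen* if some outline contains it with positive probability. It is *repeated* if the repetition mode can select it, and *nonrepeated* if it is seen but not repeated. A *repetition-only* distribution draws one topic from a finite set $R$, with positive weights, and keeps it forever.

Prompts come from a finite target family $B$. Seen topics need not belong to $B$, although they do in both of our constructions.

### 2.2 Problem Formalization

The *ICG error* of $p$ on a topic $\beta$ is

$$\begin{aligned}\mathcal E_p(\beta)&=\liminf_{N\to\infty}\frac1N\sum_{t=0}^{N-1}\mathbb E_{P_\beta}\,\mathrm{KL}\big(\beta\,\|\,p(x_{t+1}=\cdot\,|x_{1:t})\big)\\&=\liminf_{N\to\infty}\frac1N\,\mathbb E_{P_\beta}\log\frac{P_\beta(x_{1:N})}{p(x_{1:N})}.\end{aligned}\tag{2}$$

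Our constructions satisfy their error bounds with $\limsup$ as well. The convergence in Theorem 1 of Anonymous (n.d.) implies $\mathcal E_p(\beta)=0$, since predictive probabilities are bounded away from zero.

For a repetition-only distribution, the error is

$$\mathcal E_R(\beta)=\min_{\beta'\in R}\mathrm{KL}(\beta\|\beta').\tag{3}$$

Indeed, $p(x_{1:N})$ is within a constant factor of $\max_{\beta'\in R}P_{\beta'}(x_{1:N})$, so (3) follows from the law of large numbers and bounded convergence.

The *zero-shot error* is $D_0(B)=I(\beta;x)$, with $\beta$ uniform on $B$. It is the least average KL error of a prediction that ignores the prompt.

## 3 Theoretical Support

Our first result says that repetition can imitate any outline at polynomial cost.

**Theorem 1.** *Let $p$ have rank at most $r$, and let $\mathcal E_p(\beta)\le\epsilon$ for all $\beta\in B$, where $\epsilon>0$. Let $a,b>1$ satisfy $1/a+1/b=1$. For every prior on $B$ and every $\delta\in(0,1)$, there is a set $R$ of mixtures of seen topics such that*

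$$|R|\le1+\big\lceil e^2a\,(1+a\log r)\,r^a\log(1/\delta)\big\rceil\tag{4}$$

*and $\mathcal E_R(\beta)\le b\epsilon$ with prior probability at least $1-\delta$. The uniform prior and $\delta=1/(2|B|)$ give this error on all of $B$.*

The bound (4) does not depend on $\epsilon$, on $|\mathcal X|$, or on any separation between topics. Read in reverse, it converts a lower bound on the number of repeated topics into a lower bound on the rank of every pretrained distribution.

*Proof Sketch.* There is one process $\bar p$ with $p(w|h)\le r\bar p(w)$ for all $h,w$. Run $\bar p$ on a prompt from $\beta$, and stop at a time $\sigma$ when its prediction has error at most $b\epsilon$. Its expected regret $\ell$ up to that time satisfies $\ell\le\log r+\epsilon\,\mathbb E\sigma$. Every step with a worse prediction adds at least $b\epsilon$ to the regret. Our stopping rule therefore gives $\epsilon\,\mathbb E\sigma\le\ell/b+1/a$, so $\ell\le a\log r+1$.

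A change of measure then shows that $\bar p$, run on its own samples, makes a good prediction for $\beta$ with probability at least about $r^{-a}$. We take independent such predictions as the repeated topics. Appendix B.2 gives the full proof.

Now consider compositional topics. Fix a finite set $B_*$ of at least two distinct subtopics. A topic in $B_*^M$ generates $M$ independent sub-paragraphs, one from each coordinate. For a budget $\tau>0$ and uniform $\beta\in B_*^M$, define

$$u_{\rm any}(\tau)=\liminf_{M\to\infty}\ \inf_{\operatorname{rank}p\le e^{\tau M}}\frac{\mathbb E\,\mathcal E_p(\beta)}{D_0(B_*^M)},\qquad u_{\rm rep}(\tau)=\limsup_{M\to\infty}\ \inf_{|R|\le e^{\tau M}}\frac{\mathbb E\,\mathcal E_R(\beta)}{D_0(B_*^M)}.$$

Neither infimum requires the seen topics to be products. Put $\phi(u)=u(1+\log(1/u))$ and $\phi(0)=0$.

**Theorem 2.** *For every such $B_*$ and every $\tau>0$,*

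$$u_{\rm any}(\tau)\le u_{\rm rep}(\tau)\le\phi\big(u_{\rm any}(\tau)\big).\tag{5}$$

*Proof Sketch.* Small error at low rank restricts how much information successive sub-paragraphs can reveal about a subtopic. We describe each subtopic by a suitably random number of its samples. This description has information at most $\tau$, and its relative prediction error obeys (5). The rate–distortion theorem converts it into a set of repeated topics. Appendix B.3 gives the full proof.

## 4 Constructions

Theorems 1 and 2 leave room for continuous modes to outperform repetition. Two synthetic families show that all of this room can be used.

### 4.1 Synthetic Data

1. **Polynomial topics.** Fix $d$ and a prime $q>d^2$. A topic is a polynomial $f$ of degree less than $d^2$ over $\mathbb F_q$. Its *excerpt* at $z$ is
$$f[z]=\big(f(z),f(z+1),\dots,f(z+d-1)\big).$$
A paragraph is $(z,y)$, with a uniform *anchor* $z\in\mathbb F_q$. With probability $1-1/q$ we set $y=f[z]$. Otherwise $y$ is uniform in $\mathbb F_q^d$.

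2. **Table topics.** A subtopic is a table $\theta\in\{0,\dots,q-1\}^n$. A sub-paragraph is $(i,y)$, with a uniform *key* $i\in[n]$. With probability $1-1/q$ we set $y=\theta_i$. Otherwise $y$ is uniform. A topic is a product of $M$ such subtopics.

### 4.2 Results & Discussions

**Nonrepeated topics can succeed where repeated topics fail.** On polynomial topics, a moving outline can carry partial sums of an interpolation. A fixed topic is informative about very few polynomials.

**Theorem 3.** *For all $\kappa,\delta\in(0,1)$, there are arbitrarily large families $B$ of polynomial topics with the following properties, where $D_0=D_0(B)$.*

1. *There is a single continuous mode on at most $|B|^\kappa$ members of $B$, in which no topic follows itself, such that $\mathcal E_p(\beta)\le(1-\kappa+\delta)D_0$ for every $\beta\in B$.*
2. *Every pretrained distribution of rank at most $|B|^\kappa$ has average error at least $(1-\kappa-\delta)D_0$ on $B$.*
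3. *Every set $R$ of at most $|B|^{1-\delta}$ topics, inside or outside $B$, has $\mathcal E_R(\beta)>(1-\delta)D_0$ on at least a fraction $1-\delta$ of $B$.*

Taking $\kappa=0.99$ and $\delta=0.01$ gives the example in the abstract. The first guarantee applies equally to seen and unseen topics, and almost all topics are unseen.

**The exponents in Theorem 1 are optimal at every error level.**

**Corollary 1.** *Let $a,b\ge1$ satisfy $1/a+1/b>1$. Fix $\epsilon,C>0$ and $\delta\in(0,1)$. There are a family $B$ and a distribution $p$ of rank $r\le|B|$ such that $\mathcal E_p\le\epsilon$ on $B$, while every $R$ with*

$$|R|\le C\,r^a(\log|B|)^C$$

*has $\mathcal E_R>b\epsilon$ on at least a fraction $1-\delta$ of $B$.*

Thus, if the error may double, the optimal exponent of $r$ is exactly two. If the error may not increase, no fixed exponent suffices. Theorem 3 and Corollary 1 are proved in Appendix C.

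**Compositionality narrows the gap but does not close it.**

**Theorem 4.** *For every $u\in(0,1)$, there is a sequence of table families $B_*$ and budgets $\tau$ along which*

$$u_{\rm any}(\tau)\to u\qquad\text{and}\qquad u_{\rm rep}(\tau)\to\phi(u).$$

For example, suppose that the best outlines leave 1% of the zero-shot error. On compositional topics, repetition with the same exponential budget leaves at most about 5.6%, and tables approach that value. On polynomial topics it can leave more than 99%. Theorem 4 is proved in Appendix D.

**At a given rank, exact ICG gains nothing from continuous modes.** A distribution of rank $r$ has zero error on at most $r$ topics (Corollary 2), and repetition attains this number. The experiments of Anonymous (n.d.) use 31 continuous modes with i.i.d. topics. Their pretrained distribution therefore has zero error on at most $|R|+31$ of its 531,441 topics.

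## 5 Conclusions

Continuous modes can produce approximate ICG on unseen topics through Bayesian prediction alone. For long-prompt KL error, their largest possible advantage over repetition is described by $1/a+1/b=1$ on general finite families. On compositional families of growing arity, it is described by $\phi$. Both limits are approached by outlines that use only members of the target family.

## Limitations

The results concern the exact pretrained distribution and errors averaged over long prompts. They do not describe a trained Transformer, a fixed number of shots, or other losses. Theorem 1 allows repeated topics outside $B$, and we do not claim that its logarithmic factors are optimal. The constructions use growing vocabularies. Theorem 2 is sharp across families, but does not compute $u_{\rm any}$ for each family.

## References

Anonymous. n.d. On the in-context generation of language models. ACL submission.

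Baruch Awerbuch and Robert Kleinberg. 2008. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1).

Laszlo Belady. 1966. A study of replacement algorithms for a virtual-storage computer. *IBM Systems Journal*, 5(2).

Robert Berk. 1966. Limiting behavior of posterior distributions when the model is incorrect. *Annals of Mathematical Statistics*, 37(1).

Francesco Cagnetta and Casper Christensen. 2026. In-context learning before specialisation: Theory of learning in a solvable topic model. arXiv:2610.21901.

Thomas Cover and Joy Thomas. 2006. *Elements of Information Theory*, 2nd edition. Wiley.

Venkatesan Guruswami and Atri Rudra. 2008. Explicit codes achieving list decoding capacity: Error-correction with optimal redundancy. *IEEE Transactions on Information Theory*, 54(1).

Venkatesan Guruswami, Christopher Umans, and Salil Vadhan. 2009. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, 56(4).

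Donald Knuth. 1985. An analysis of optimum caching. *Journal of Algorithms*, 6(2).

Allen Liu and Ankur Moitra. 2024. Model stealing for any low-rank language model. arXiv:2411.07536.

Colin McDiarmid. 1989. On the method of bounded differences. In *Surveys in Combinatorics*.

Eado Meron and Meir Feder. 2004. Finite-memory universal prediction of individual sequences. *IEEE Transactions on Information Theory*, 50(7).

Barton Prieve and Robert Fabry. 1976. VMIN: An optimal variable-space page replacement algorithm. *Communications of the ACM*, 19(5).

Allan Raventós, Mansheej Paul, Feng Chen, and Surya Ganguli. 2023. Pretraining task diversity and the emergence of non-Bayesian in-context learning for regression. In *NeurIPS*.

Vatsal Sharan, Sham Kakade, Percy Liang, and Gregory Valiant. 2018. Prediction with a short memory. In *STOC*.

Naftali Tishby, Fernando Pereira, and William Bialek. 1999. The information bottleneck method. In *Allerton Conference*.

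Xuhan Tong, Yuchen Zeng, and Jiawei Zhang. 2026. Out of support, not out of reach: In-context learning with unsupported instructions and composed tasks. arXiv:2610.23528.

Noam Wies, Yoav Levine, and Amnon Shashua. 2023. The learnability of in-context learning. In *NeurIPS*.

Jack Wolf. 1978. Efficient maximum likelihood decoding of linear block codes using a trellis. *IEEE Transactions on Information Theory*, 24(1).

Sang Michael Xie, Aditi Raghunathan, Percy Liang, and Tengyu Ma. 2022. An explanation of in-context learning as implicit Bayesian inference. In *ICLR*.

Yuhong Yang and Andrew Barron. 1999. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27(5).

## A Lemmas

The first lemma uses a barycentric spanner (Awerbuch and Kleinberg, 2008). Liu and Moitra (2024) also apply this tool to low-rank language models.

**Lemma 1.** *If $p$ has rank at most $r$, there is a process $\bar p$ with $p(w|h)\le r\bar p(w)$ for all $h,w$. Its next-paragraph distribution after any $w$, denoted $\bar p_w$, is a mixture of seen topics.*

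*Proof.* We may take $r$ to be the rank. Let $F$ be the closure of $\{p(\cdot|h)\}_h$ in its span. It lies in the polytope of mixtures of document laws started from reachable (mode, topic) pairs, so it is compact.

Choose $g_1,\dots,g_r\in F$ that maximize the absolute determinant in a fixed basis of the span. By Cramer's rule, each $g\in F$ equals $\sum_i c_ig_i$ with $|c_i|\le1$. The $g_i$ are nonnegative, so $g\le\sum_i g_i$. Take $\bar p=r^{-1}\sum_i g_i$. It lies in the same polytope, so it is the model (1) with a different initial distribution. ∎

For a fixed topic $\beta$, write

$$L_t=\log\frac{P_\beta(x_{1:t})}{\bar p(x_{1:t})}.$$

Let $\omega_1,\omega_2,\dots$ be independent uniform variables on $[0,1]$, independent of the prompt.

**Lemma 2.** *Let the prompt have law $P_\beta$. If $\sigma$ is a stopping time for $(x_t,\omega_t)_{t\ge1}$ with $1\le\sigma\le n$, then*

$$\mathbb E L_\sigma\le\log r+\mathcal E_p(\beta)\,\mathbb E\sigma.\tag{6}$$

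*Proof.* Assume $\mathbb EL_\sigma>\log r$, since otherwise (6) is immediate. Restart the stopping rule each time it stops. This cuts the prompt into i.i.d. blocks, with endpoints $S_1<S_2<\cdots$. Let $L^{(i)}$ be the copy of $L_\sigma$ computed on block $i$.

For $N>n$, let $J$ be the first $i$ with $S_i>N-n$. Then $S_J$ is a stopping time and $S_J\le N$. The process $Z_t=\log(P_\beta(x_{1:t})/p(x_{1:t}))$ is a submartingale, since the conditional means of its increments are KL divergences. Optional stopping, Lemma 1 on each block, and Wald's identity give

$$\mathbb EZ_N\ge\mathbb EZ_{S_J}\ge\mathbb E\sum_{i=1}^J(L^{(i)}-\log r)=\mathbb EJ\,(\mathbb EL_\sigma-\log r).$$

Wald's identity also gives $\mathbb EJ\,\mathbb E\sigma=\mathbb ES_J\ge N-n$. Divide by $N$ and take the lower limit. ∎

**Lemma 3.** *Assign to each infinite prompt an outline $\beta_1,\beta_2,\dots$ such that $p(x_t|\beta_t)=p(x_t|\beta)$ for all $t$. The outline may depend on future paragraphs. Then*

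$$\mathbb E_{P_\beta}\log\frac{P_\beta(x_{1:N})}{p(x_{1:N})}\le\mathbb E_{P_\beta}\log\frac1{p(\beta_{1:N})}.$$

*Proof.* Keeping one outline in the sum over outlines gives $p(x_{1:N})\ge p(\beta_{1:N})P_\beta(x_{1:N})$. ∎

We call $\log(1/p(\beta_{1:N}))$ the *cost* of the outline.

The last lemma is the folded Reed–Solomon argument of Guruswami and Rudra (2008) and Guruswami et al. (2009), written for additive shifts. We include its proof for completeness.

**Lemma 4.** *Let $q>d^2$ be prime, let $1\le\ell\le q$ be an integer, and let $T\subseteq\mathbb F_q^d$ have size less than $\ell^d$. Fewer than $q^d$ polynomials $f$ of degree less than $d^2$ satisfy $f[z]\in T$ for more than $d^3\ell$ values of $z$.*

*Proof.* By counting coefficients, some nonzero polynomial $Q(Y_0,\dots,Y_{d-1})$ over $\mathbb F_q$, of degree less than $\ell$ in each variable, vanishes on $T$. For $f$ as in the statement, $Q(f(Z),\dots,f(Z+d-1))$ has degree less than $d^3\ell$ and more than $d^3\ell$ roots. It is therefore zero.

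Let $\xi$ be a root of the Artin–Schreier polynomial $Z^q-Z-1$, which is irreducible over $\mathbb F_q$. Then $\xi^{q^i}=\xi+i$, so $f(\xi+i)=f(\xi)^{q^i}$. Hence $f(\xi)$ is a root of

$$Q(Y,Y^q,\dots,Y^{q^{d-1}}).$$

This polynomial is nonzero, by uniqueness of base-$q$ expansions, and has degree less than $q^d$. Finally, $f\mapsto f(\xi)$ is injective because $\deg f<q$. ∎

## B Complete Theoretical Results

### B.1 Property of low-rank distributions

**Proposition 1.** *If $p$ has rank at most $r$, then for every prior on $B$ and every $m\ge1$,*

$$\mathbb E\,\mathcal E_p(\beta)\ge\frac{I(\beta;x_{1:m})-\log r}{m}.\tag{7}$$

*Proof.* Apply Lemma 2 with $\sigma=m$ and average over $\beta$. The averaged left side of (6) equals $I(\beta;x_{1:m})$ plus the KL divergence from the marginal law of $x_{1:m}$ to its law under $\bar p$. That divergence is nonnegative. ∎

**Corollary 2.** *At most $r$ distinct topics have $\mathcal E_p(\beta)=0$.*

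*Proof.* Put the uniform prior on any finite set $G$ of such topics. Empirical frequencies identify the topic, so $I(\beta;x_{1:m})\to\log|G|$. Now (7) gives $|G|\le r$. ∎

### B.2 Property of sampled predictions

Take $r,\epsilon,a,b$ as in Theorem 1, and set

$$\Lambda=1+a\log r,\qquad\lambda=\frac{\epsilon}{\Lambda+\epsilon},\qquad\eta=\frac{a\epsilon}{1+a\epsilon}.$$

Draw a finite sequence $w$ with probability $\lambda(1-\lambda)^{|w|}\bar p(w)$. Let $\mu$ be the law of the topic $\bar p_w$. This law does not depend on the target topic.

**Proposition 2.** *If $\mathcal E_p(\beta)\le\epsilon$, then either $\mathrm{KL}(\beta\|\bar p_\varnothing)\le b\epsilon$ or*

$$\mu\{\beta':\mathrm{KL}(\beta\|\beta')\le b\epsilon\}\ge\frac1{e^2a\Lambda r^a}.\tag{8}$$

*Proof.* Call $w$ *good* if $\mathrm{KL}(\beta\|\bar p_w)\le b\epsilon$, and *bad* otherwise. Assume that the empty sequence is bad. Under $P_\beta$, define

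$$\sigma=\inf\{t\ge1:x_{1:t}\text{ is good and }\omega_t\le\eta\},\qquad\sigma_n=\min(\sigma,n).$$

Let $G_n$ and $W_n$ be the expected numbers of good and bad prefixes $x_{1:t}$, respectively, with $0\le t<\sigma_n$.

First we bound $G_n$. The variable $\omega_t$ is independent of the event $\{\sigma\ge t,\ x_{1:t}\text{ good}\}$. Thus

$$\eta\sum_{t\ge1}\Pr(\sigma\ge t,\ x_{1:t}\text{ good})=\Pr(\sigma<\infty)\le1.$$

A good prefix is counted in $G_n$ only if $\omega_t>\eta$, so

$$G_n\le\frac{1-\eta}{\eta}=\frac1{a\epsilon}.$$

Next put $\ell_n=\mathbb EL_{\sigma_n}$. Summing the conditional means of the increments gives

$$\ell_n=\mathbb E\sum_{t=0}^{\sigma_n-1}\mathrm{KL}(\beta\|\bar p_{x_{1:t}})\ge b\epsilon W_n.$$

Since $\mathbb E\sigma_n=W_n+G_n$, Lemma 2 yields

$$\ell_n\le\log r+\frac{\ell_n}b+\frac1a.$$

Using $1-1/b=1/a$ and $\Lambda\ge1$, we obtain

$$\ell_n\le\Lambda,\qquad\mathbb E\sigma_n\le\frac{\Lambda}{b\epsilon}+\frac1{a\epsilon}\le\frac\Lambda\epsilon.$$

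Monotone convergence gives $\mathbb E\sigma\le\Lambda/\epsilon$. The increments of $L_t$ are bounded, by Assumption 1 and Lemma 1. Dominated convergence therefore gives $\mathbb EL_\sigma\le\Lambda$.

Finally we change measure. For every good $w$, we have $\Pr(x_{1:\sigma}=w)\le\eta P_\beta(w)$. Hence the left side of (8) equals

$$\begin{aligned}\sum_{w\text{ good}}\lambda(1-\lambda)^{|w|}\bar p(w)&\ge\frac\lambda\eta\,\mathbb E\big[(1-\lambda)^\sigma e^{-L_\sigma}\big]\\&\ge\frac\lambda\eta\exp\Big(-\frac\epsilon\Lambda\,\mathbb E\sigma-\mathbb EL_\sigma\Big)\\&\ge\frac\lambda\eta\,e^{-1-\Lambda}.\end{aligned}$$

The second line uses $1-\lambda\ge e^{-\epsilon/\Lambda}$ and Jensen's inequality. Now $e^{-1-\Lambda}=e^{-2}r^{-a}$ and

$$\frac\lambda\eta=\frac{1+a\epsilon}{a(\Lambda+\epsilon)}\ge\frac1{a\Lambda}.$$

This proves (8). ∎

*Proof of Theorem 1.* Let $R$ contain $\bar p_\varnothing$ and $\lceil e^2a\Lambda r^a\log(1/\delta)\rceil$ independent samples from $\mu$. By Proposition 2 and (3), each $\beta\in B$ has $\mathcal E_R(\beta)>b\epsilon$ with probability at most $\delta$. The expected prior mass of such topics is at most $\delta$. Some realization of $R$ therefore satisfies the claim. ∎

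### B.3 Property of compositional topics

We use the rate–distortion theorem (Cover and Thomas, 2006, Theorem 10.2.1) in the following form. Let $(\theta,\hat\theta)$ take finitely many values, let the distortion function be bounded, and suppose $I(\theta;\hat\theta)<\tau$. For $M$ independent copies of $\theta$, there are codebooks of size at most $e^{\tau M}$ whose expected distortion per coordinate is at most that of $(\theta,\hat\theta)$ plus $o(1)$. With KL distortion, this is the setting of the information bottleneck (Tishby et al., 1999).

*Proof of Theorem 2.* A repetition-only distribution has rank at most $|R|$, and repeating the average topic attains the zero-shot error. Thus $u_{\rm any}\le u_{\rm rep}\le1$.

Let $\theta$ be uniform on $B_*$, and let $s_1,s_2,\dots$ be conditionally i.i.d. sub-paragraphs from it. Put

$$\Delta_j=I(\theta;s_{j+1}|s_{1:j})=H(s_{j+1}|s_{1:j})-H(s_1|\theta).$$

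By stationarity, $\Delta_j$ is nonincreasing. Its sum is at most $\log|B_*|$, so it tends to zero. For the product family,

$$D_0(B_*^M)=M\Delta_0,\qquad I(\beta;x_{1:m})=M\sum_{j<m}\Delta_j.$$

Fix any positive $u\in[u_{\rm any},1]$. Proposition 1 gives $\sum_{j<m}(\Delta_j-u\Delta_0)\le\tau$ for every $m$. By monotonicity,

$$\sum_{j\ge0}(\Delta_j-u\Delta_0)_+\le\tau.\tag{9}$$

Take an independent uniform $\omega\in(0,1]$, and let $J$ be the least $j\ge0$ with $\Delta_j\le u\Delta_0/\omega$. Then $J$ is bounded and

$$\Delta_j\Pr(J>j)=(\Delta_j-u\Delta_0)_+.$$

Let $\hat\theta$ be the posterior predictive distribution of a new sub-paragraph given $(J,s_{1:J})$. It takes finitely many values, all with full support. By (9),

$$I(\theta;\hat\theta)\le I(\theta;J,s_{1:J})=\sum_j\Delta_j\Pr(J>j)\le\tau.$$

Its distortion is

$$\mathbb E\,\mathrm{KL}(\theta\|\hat\theta)=\mathbb E\Delta_J\le\Delta_0\int_0^1\min(1,u/\omega)\,d\omega=\Delta_0\phi(u).$$

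Replacing $\hat\theta$ by a fixed subtopic with arbitrarily small probability makes the information strictly less than $\tau$. It changes the distortion by an arbitrarily small amount.

Apply the rate–distortion theorem and regard each codeword as a product topic. KL divergence adds over coordinates, so (3) gives $u_{\rm rep}\le\phi(u)$. Take $u=u_{\rm any}$ if this is positive, and let $u\downarrow0$ otherwise. ∎

## C Analysis of Polynomial Topics

Fix an integer $d>\max(5/\kappa,6/\delta)$ and put $k=\lfloor\kappa d\rfloor-4$. Then $1\le k\le d-5$. In this appendix, $o(1)$ refers to $q\to\infty$ through primes.

There are $|B|=q^{d^2}$ distinct topics, and their average is uniform on paragraphs. Under any one topic, $H(y|z)\le\log2+(d\log q)/q$. Therefore

$$D_0=(d-o(1))\log q.\tag{10}$$

### C.1 The outline

*Proof of Theorem 3, part 1.* Group paragraphs into rounds of length $d$. The chain will compute the first $k$ excerpts of each round from the preceding round. It stores partial sums, as in the trellis of a linear code (Wolf, 1978).

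Call $\mathbf z\in\mathbb F_q^d$ *spread* if the windows $\{z_j,\dots,z_j+d-1\}$ are pairwise disjoint. A uniform tuple fails to be spread with probability at most $d^3/q$.

Excerpts at a spread tuple give $d^2$ distinct evaluations, which determine $f$ linearly. Hence, for spread $\mathbf z$ and any $\mathbf z'$, there are linear maps $\Phi_j:\mathbb F_q^d\to(\mathbb F_q^d)^k$, depending on $\mathbf z,\mathbf z'$, such that

$$\big(f[z'_1],\dots,f[z'_k]\big)=\sum_{j=1}^d\Phi_j f[z_j]\qquad\text{for all }f\in B.\tag{11}$$

If $\mathbf z$ is not spread, set $\Phi_j=0$.

A state is $(j,\mathbf z,\mathbf z',v,c)$. It consists of a position $j\in[d]$, anchors $\mathbf z,\mathbf z'$ for the current and next rounds, a register $v\in(\mathbb F_q^d)^k$, and a current excerpt $c\in\mathbb F_q^d$. Initially $j=1$, the variables $\mathbf z,\mathbf z',v$ are independent and uniform, and $c=v_1$. A transition from position $j$ acts as follows and then advances $j$ cyclically:

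1. If $j<k$, set $c\leftarrow v_{j+1}$.
2. If $j=k$, draw $c$ uniformly and set $v\leftarrow\sum_{i\le k}\Phi_iv_i+\Phi_{k+1}c$.
3. If $k<j<d$, draw $c$ uniformly and set $v\leftarrow v+\Phi_{j+1}c$.
4. If $j=d$, first redraw $v$ uniformly when $\mathbf z$ is not spread. Then set $\mathbf z\leftarrow\mathbf z'$, draw a new uniform $\mathbf z'$, and set $c\leftarrow v_1$.

The number of states is $S=d\,q^{(k+3)d}$, and

$$2S<q^{(k+4)d}\le\min\big(|B|^\kappa,\ q^{d^2-d}\big).\tag{12}$$

For each state, exactly $q^{d^2-d}$ polynomials $g\in B$ satisfy $g[z_j]=c$. By (12), we can greedily label the states by distinct such polynomials. This defines a Markov outline on $S$ members of $B$. No topic follows itself, since $j$ always changes.

Given a prompt from $f$, choose the path whose anchor draws match the prompt and whose draws of $c$ and $v$ are the corresponding true excerpts of $f$. By (11) and induction, $v$ holds the first $k$ true excerpts at the start of every round. Consequently $c=f[z_j]$ at every step. The label $g$ then gives the observed paragraph the same probability as $f$ does, even when that paragraph is noisy. Lemma 3 applies.

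The initial draw has a fixed finite cost. Each round then costs $(d-k)d\log q$ for excerpts and $d\log q$ for anchors. Redrawing $v$ costs at most $(d^3/q)kd\log q$ in expectation. Thus

$$\mathcal E_p(f)\le(d-k+1+o(1))\log q.\tag{13}$$

Since $k>\kappa d-5$ and $6/d<\delta$, part 1 follows from (10). ∎

*Remark.* Anonymous (n.d.) also require a repetition mode that is separated from the other modes. To meet this requirement, add one with prior $1/2$ that repeats a single unused polynomial $g$. This adds at most one to the rank and does not increase any error. The event $\{y=g[z]\}$ has probability at least $1-1/q$ under $g$, and at most $(d^2+1)/q$ under every other polynomial. Pinsker's inequality gives the required separation after every context.

### C.2 The lower bounds

*Proof of Theorem 3, part 2.* With probability $1-o(1)$, the first $d$ paragraphs are noise-free and their anchors are spread. Interpolation then recovers $f$. Fano's inequality gives $I(f;x_{1:d})=(1-o(1))d^2\log q$ for uniform $f$. Proposition 1 with $m=d$ bounds the average error below by $(1-\kappa-o(1))d\log q$. Now use (10). ∎

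*Proof of Theorem 3, part 3.* Fix any topic $\nu$, and let $\nu_y$ be its $y$-marginal. Put

$$\ell=\lfloor q/\log q\rfloor,\qquad T=\{y:\nu_y(y)>\ell^{-d}\}.$$

Then $|T|<\ell^d$. By Lemma 4, all but fewer than $q^d$ polynomials satisfy

$$P_f(y\in T)\le\frac{d^3\ell+1}{q}=o(1).$$

Under $f$, we have $H(y)\le H(z)+H(y|z)=(1+o(1))\log q$. For every nonexceptional $f$, data processing gives

$$\begin{aligned}\mathrm{KL}(f\|\nu)&\ge\mathbb E_{P_f}\log\frac1{\nu_y(y)}-H(y)\\&\ge(1-o(1))\,d\log\ell-(1+o(1))\log q\\&=(d-1-o(1))\log q.\end{aligned}$$

The estimates are uniform in $f$ and $\nu$. For large $q$, the last expression exceeds $(1-\delta)D_0$.

If $|R|\le|B|^{1-\delta}\le q^{d^2-2d}$, the exceptions for all $\nu\in R$ together form at most a fraction $q^{-d}$ of $B$. This is less than $\delta$ for large $q$, and (3) finishes the proof. ∎

### C.3 Prescribing the error level

*Proof of Corollary 1.* Choose $\kappa$ with $1-1/b<\kappa<1/a$. Decrease $\delta$, if necessary, so that

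$$a\kappa<1-\delta,\qquad b(1-\kappa+2\delta)<1-\delta.$$

Take the family above and set

$$D^*=\frac{\epsilon}{1-\kappa+2\delta},\qquad\psi=\frac{D^*}{D_0}.$$

Then $\psi\to0$. Modify every topic so that it emits a common filler paragraph with probability $1-\psi$, and otherwise behaves as before.

Modify the chain so that it advances with probability $\psi$ and otherwise keeps its state. Add a bit that flips at every step. By (12), the doubled state space can still be labelled by distinct polynomials, and the rank satisfies $r\le|B|^\kappa$.

Use the path that advances exactly at the non-filler paragraphs after the first. The decisions to advance cost $H_2(\psi)=o(1)$ per paragraph in the long run, where $H_2$ is binary entropy. The non-filler paragraphs form an original prompt, independent of their positions. Lemma 3 and the cost calculation leading to (13) give

$$\mathcal E_p(f)\le\psi(1-\kappa+\delta)D_0+o(1)\le\epsilon$$

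for large $q$.

For any topic $\nu$ on the enlarged paragraph set, the chain rule bounds the divergence from the modified $f$ to $\nu$ below by

$$\psi\,\mathrm{KL}\big(f\,\|\,\nu(\cdot\mid\text{non-filler})\big).$$

For large $q$, we also have $Cr^a(\log|B|)^C\le|B|^{1-\delta}$. Apply part 3 of Theorem 3 to the conditioned members of $R$. On at least a fraction $1-\delta$ of $B$, the error exceeds $(1-\delta)D^*>b\epsilon$. ∎

## D Analysis of Table Topics

Lemma 3 lets us choose an outline with knowledge of future keys. We can therefore use offline caching (Belady, 1966), which Knuth (1985) analyzed for random requests. Our rule is that of Prieve and Fabry (1976), with a capacity cutoff: retain an entry when its next use is near.

*Proof of Theorem 4.* Let $n\to\infty$, and set $q=2^n$ and $m=\lfloor n\log(1/u)\rfloor$. A Riemann sum gives

$$c_n:=\sum_{\ell=1}^m\frac\ell n\Big(1-\frac1n\Big)^{\ell-1}=n\int_0^{\log(1/u)}xe^{-x}\,dx+o(n)=(1-\phi(u)+o(1))\,n.$$

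Put $k=\lceil c_n+n^{2/3}\rceil$ and $\tau=(k+2)\log q$. Write $\Delta_0=D_0(B_*)=(1-o(1))\log q$.

*The outline.* Consider tables with at most $k+1$ nonzero entries. There are at most $2^nq^{k+1}=e^\tau$ of them. A transition makes two independent uniform choices from $[n]\cup\{\text{none}\}$. It sets the first chosen entry to zero, and then overwrites the second with a uniform value. The overwrite is cancelled if it would produce more than $k+1$ nonzero entries. The initial table results from one transition out of the zero table.

Let $i_1,i_2,\dots$ be the keys of a prompt from $\theta$. A *link* is a pair $t_1<t_2$ of consecutive occurrences of one key, with $t_2-t_1\le m$. It *covers* $t$ if $t_1\le t<t_2$. Let $Z_t$ count the links covering $t$.

A given pair at distance $\ell\le m$ is a link with probability $n^{-1}(1-1/n)^{\ell-1}$, and at most $\ell$ such pairs cover $t$. Thus $\mathbb EZ_t\le c_n$. The variable $Z_t$ depends on at most $2m$ independent keys. Each key value contributes at most one link to $Z_t$, so changing one key changes $Z_t$ by at most two. The bounded differences inequality (McDiarmid, 1989) gives

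$$\Pr(Z_t>k)\le\exp\big(-n^{4/3}/(4m)\big).$$

Keep a link if $Z_t\le k$ at every time it covers. Call a time a *miss* if no kept link ends there. Each time after $m$ is a miss with probability at most

$$(1-1/n)^m+m\exp\big(-n^{4/3}/(4m)\big)=u+o(1).\tag{14}$$

Let $K_t$ be the set of keys of kept links covering $t$. Then $K_0=\varnothing$ and $|K_t|\le k$. At time $t$, choose the table that agrees with $\theta$ on $K_{t-1}\cup\{i_t\}$ and is zero elsewhere. It gives the current sub-paragraph the same probability as $\theta$ does.

The sets $K_t$ and $K_{t-1}$ can differ only at $i_t$. Moving to time $t+1$ therefore needs at most one erasure, and needs an overwrite only if $t+1$ is a miss. This transition has probability at least $(n+1)^{-2}$, with a further factor $1/q$ at a miss. By Lemma 3 and (14), the error, with $\limsup$ in (2), is at most

$$2\log(n+1)+(u+o(1))\log q=(u+o(1))\Delta_0.$$

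Run $M$ independent copies of the chain. They form one Markov outline on at most $e^{\tau M}$ members of $B_*^M$, and their divergences add. Hence

$$u_{\rm any}(\tau)\le u+o(1).\tag{15}$$

*Repetition.* Let $|R|\le e^{\tau M}$. For uniform $\beta\in B_*^M$, let $V\in R$ be a minimizer in (3), with ties broken deterministically. The best prediction of $x$ given $V$ is its conditional law, so

$$\mathbb E\,\mathcal E_R(\beta)\ge I(\beta;x|V)=M\Delta_0-I(V;x).$$

For a key vector $\mathbf i\in[n]^M$, let $\beta[\mathbf i]$ list the $M$ selected table entries. The keys are independent of $\beta$, so data processing gives

$$I(V;x)\le n^{-M}\sum_{\mathbf i}I(V;\beta[\mathbf i]).$$

Partition the key vectors into groups of size $n$ by adding the same residue modulo $n$ to every coordinate. Within a group, the vectors $\beta[\mathbf i]$ use disjoint entries and are independent. Their mutual informations with $V$ therefore sum to at most $H(V)\le\tau M$. Thus $I(V;x)\le\tau M/n$, and

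$$u_{\rm rep}(\tau)\ge1-\frac{\tau}{n\Delta_0}=\phi(u)-o(1).\tag{16}$$

The function $\phi$ is continuous and strictly increasing on $[0,1]$. Combining (15), (16) and Theorem 2 gives

$$\phi(u)-o(1)\le u_{\rm rep}(\tau)\le\phi\big(u_{\rm any}(\tau)\big)\le\phi(u)+o(1).$$

Both claimed limits follow. ∎
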